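\documentclass[11pt,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\polylog}{\mathop{\mathrm{polylog}}\nolimits}
\newcommand{\CC}{\textnormal{\textsf{CONGESTED-CLIQUE}}}
\newcommand{\CONGEST}{\textnormal{\textsf{CONGEST}}}
\newcommand{\LOCAL}{\textnormal{\textsf{LOCAL}}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{MIS in the Congested Clique Model: Replacing the Maximum Degree by the Density of Induced Triangle-Free Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be an $n$-vertex graph with maximum degree $\Delta$, and let $\sigma\le\Delta$ be the largest average degree of an induced triangle-free subgraph of $G$. We give a randomized algorithm that, with high probability, computes a maximal independent set (MIS) of $G$ in
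$\Order(\log^*\Delta+\log(2+\frac{\log\sigma}{\sqrt{\log n}}))$
rounds of the congested clique. The bound is never worse than the $\Order(\log\log\Delta)$ of [Konrad, 2018] and [Ghaffari et al., PODC '18], and it is $\Order(\log^*\Delta)$ whenever $\sigma\le 2^{\Order(\sqrt{\log n})}$. If $\sigma$ is replaced by the inductive independence number, the term $\log^*\Delta$ disappears. This strengthens the neighborhood independence bound of [Censor-Hillel et al., 2025] and gives constantly many rounds on chordal graphs.

Our algorithms use the unlimited local computation that the model allows. Provided that the nodes have a commonly known numbering, they need only one-bit messages. In the worst case over all graphs the round bound remains $\Order(\log\log n)$, and the gain there is a factor $\log n$ in bandwidth.

We first split the graph into $\Order(\log\log n)$ layers, one per degree scale, such that the layers of high degree have no large independent sets. We then cover all these layers in constantly many rounds in total.
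\end{abstract}

\section{Introduction}

\mypara{The \LOCAL{} and \CONGEST{} Models}
In distributed graph algorithms, each vertex of an $n$-vertex graph $G=(V,E)$ is a processor that initially knows only its incident edges. Computation is organized in synchronous rounds. Local computation is free, and the cost of an algorithm is its number of rounds. In the \LOCAL{} model, adjacent vertices exchange arbitrarily long messages in each round. The \CONGEST{} model limits these messages to $\Order(\log n)$ bits \cite{p00}. In the maximal independent set (MIS) problem, each vertex has to learn whether it belongs to the solution.

\mypara{The \CC{} Model}
The \CC{} model \cite{lppp05} keeps the limit of $\Order(\log n)$ bits but provides a link between any two vertices, adjacent or not. Ghaffari \cite{g17} showed that these links speed up the computation of an MIS. Konrad \cite{k18} and Ghaffari, Gouleakis, Konrad, Mitrovi\'c and Rubinfeld \cite{ggkmr18} then achieved $\Order(\log\log\Delta)$ rounds, where $\Delta$ is the maximum degree.

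The best bounds we are aware of are due to Censor-Hillel, Even, Flin and Halld\'orsson \cite{cefh25}. For $x\ge1$, write
\[
 \tau(x):=\log\Bigl(2+\frac{\log x}{\sqrt{\log n}}\Bigr).
\]
They compute an MIS in $\Order(\tau(\bar d))$ rounds, where $\bar d$ is the average degree. They also achieve $\Order(\tau(\beta))$ rounds, where the \emph{neighborhood independence} $\beta$ is the size of a largest independent set inside a neighborhood. A third bound, $\Order(\log(2+1/\mu))$, applies if $G$ has independence number at most $n/\bar d^{\,\mu}$. All these algorithms use messages of $\Theta(\log n)$ bits.

\mypara{Results}
We replace $\Delta$ and $\beta$ by two parameters that can be much smaller.
\begin{itemize}
\item $\sigma=\sigma(G)$ is the largest average degree of an \emph{induced triangle-free} subgraph of $G$.
\item $\rho=\rho(G)$ is the \emph{inductive independence number} \cite{aadk02,yb12}. It is the least integer for which $V$ can be ordered so that the later neighbors of each vertex contain no independent set of size greater than $\rho$.
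\end{itemize}
We round $\sigma$, $\rho$ and $\bar d$ up to $1$ if they are smaller, and we assume $\Delta\ge4$ when stating bounds. Neighborhoods in triangle-free graphs are independent, so
\[
 \sigma\le2\rho \qquad\text{and}\qquad \max\{\sigma,\rho\}\le\beta\le\Delta .
\]

Our algorithms work in the \emph{one-bit} \CC{} model. Here $V=\{1,\dots,n\}$, each vertex knows who is at the other end of each of its links, and every message is a single bit. The usual model can establish such a numbering in one round, so our theorems hold there too.

\begin{theorem}[Main Result]\label{thm:main}
There is a randomized algorithm in the one-bit \CC{} model that, on every graph $G$ and with high probability, outputs an MIS within
$\Order(\log^*\Delta+\tau(\sigma))$
rounds. If $\Delta\le n^{1/\log\log n}$, the bound is $\Order(\tau(\sigma))$.
\end{theorem}

\begin{theorem}\label{thm:rho}
There is a randomized algorithm in the one-bit \CC{} model that, on every graph $G$ and with high probability, outputs an MIS within $\Order(\tau(\min\{\rho,\bar d\}))$ rounds.
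\end{theorem}

Neither algorithm needs to know these parameters. Both compute maximum independent sets of neighborhoods, so they rely on unlimited local computation. The theorems compare with earlier work as follows.
\begin{itemize}
\item On every graph, Theorem~\ref{thm:rho} gives the $\Order(\log\log\Delta)$ bound of \cite{k18,ggkmr18} and the $\Order(\tau(\bar d))$ and $\Order(\tau(\beta))$ bounds of \cite{cefh25}, with messages that are shorter by a factor of $\Theta(\log n)$.
\item Chordal graphs have $\rho=1$ and are solved in $\Order(1)$ rounds. A chordal graph can have $\bar d$, $\beta$ and independence number all linear in $n$. Each earlier bound above then evaluates to $\Theta(\log\log n)$.
\item Fix an integer $t$ and a tree $T$. Graphs with no induced $K_{t,t}$ and no induced $T$ are solved in $\Order(\log^*\Delta)$ rounds. Indeed, a copy of $K_{t,t}$ in a triangle-free graph is always induced, and graphs with no $K_{t,t}$ subgraph and no induced $T$ have bounded average degree \cite{kp94}. Hence $\sigma=\Order(1)$. By \cite{ko04}, the same holds if we exclude all induced subdivisions of a fixed graph in place of $T$.
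\item There are graphs with $\sigma=\Order(1)$ on which even the bound of Theorem~\ref{thm:rho} evaluates to $\Theta(\log\log n)$ (Proposition~\ref{prop:example}).
\end{itemize}
We do not obtain $o(\log\log n)$ rounds on all graphs. When $\sigma=n^{\Omega(1)}$, the improvement concerns only the message size.

\mypara{Techniques}
The algorithms of \cite{k18,ggkmr18} repeatedly run \textsc{Greedy} on a random sample. Each repetition takes $\Order(1)$ rounds and shrinks $\log\Delta$ by a constant factor, so the degree scales are handled one after the other. We handle them together.

First, we build a \emph{layering}. Given a graph of maximum degree $D$, four \LOCAL{} rounds suffice to set aside a \emph{layer} of vertices such that the remaining graph has maximum degree at most $D^{23/24}$. The layer may contain almost all vertices, but its independence number is $\Order(\sigma n\log n/D^{1/24})$ (\textbf{Lemma~\ref{lem:peel}}). To find it, a few random vertices extract many maximum independent sets from their neighborhoods and put what is left into the layer. The rest of the graph then has few triangles. By the definition of $\sigma$, it also has few edges, so its high-degree vertices can join the layer as well. On a graph of degree $n^{1/x}$ we can simulate $\Omega(x)$ such steps in $\Order(1)$ rounds. This increases $x$ exponentially, and all layers are found in $\Order(\log^*n)$ rounds.

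Second, we cover the layers. A single layer with small independence number can be finished with $\Order(1)$ runs of \textsc{Greedy}. The obstacle to treating all layers at once is that there are too many edges between them. We remove it with one marking step, which gives priority to the layers of high degree and marks their vertices very rarely. Every vertex then has a fair chance, relative to its own scale, of joining the solution. Consequently, almost every vertex with many neighbors in layers of much lower degree gets covered (\textbf{Lemma~\ref{lem:wide}}). After that, a joint sample from all layers fits on one node.

\mypara{Origin of the Ingredients}
The residual sparsity property of \textsc{Greedy} goes back to Ahn et al.\ \cite{acgmw15} and was applied to MIS in \cite{k18,ggkmr18}. The closest work to ours is \cite{cefh25}, from which we take three ideas. The first is the non-uniform form of residual sparsity (see also \cite{ckpu23} for non-uniform sampling). The second is that small degree and small independence number force a residual graph to be small. The third is to simulate \LOCAL{} algorithms by the opportunistic routing of Chechik and Zhang \cite{cz22}. Our marking step is a variant of Luby's \cite{l86}. Obtaining a triangle-free subgraph by sampling and deletion is a classical device \cite{aks80}. Our contributions are the layering and the simultaneous treatment of its layers.

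\mypara{Further Related Work}
Without all-to-all communication, an MIS can be found in $\Order(\log n)$ rounds \cite{l86,abi86}, and in $\Order(\log\Delta)+2^{\Order(\sqrt{\log\log n})}$ \LOCAL{} rounds \cite{g16}. Lower bounds of $\Omega(\log\log n)$ are known for semi-streaming passes \cite{akns24} and for rounds of the broadcast congested clique \cite{akz22}. Neither applies to our model. A graph from a hereditary class with $2^{\Order(n\log n)}$ labeled $n$-vertex members can be reconstructed entirely in $\Order(1)$ rounds with $\Order(\log n)$-bit messages \cite{mprt20}. This does not cover chordal graphs, of which there are $2^{\Theta(n^2)}$. Parameters that measure the density of induced subgraphs without short cycles are studied in structural graph theory; see the survey \cite{dm24}.

\mypara{Outline}
Section~\ref{sec:prelim} fixes notation and provides communication primitives. Section~\ref{sec:layer} contains the combinatorial lemmas on \textsc{Greedy} and on layerings. The algorithm and its analysis follow in Section~\ref{sec:alg}, and Section~\ref{sec:conclusion} lists open questions.

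\section{Preliminaries}\label{sec:prelim}

For a graph $F$, we write $\Gamma_F(v)$ for the set of neighbors of $v$ and $\Delta(F)$ for the maximum degree. For $U\subseteq V$, $\alpha(U)$ is the independence number of the induced subgraph $G[U]$. Note that $\alpha(U\cup U')\le\alpha(U)+\alpha(U')$. Logarithms are binary, and a \emph{word} has $\Order(\log n)$ bits. We assume that $n$ exceeds a suitable constant, and we make no attempt to optimize constants.

In the theorems, ``with high probability'' means with probability at least $1-1/n$. In the lemmas, ``w.h.p.'' means with probability $1-\Order(n^{-2})$.

\mypara{Independent Sets}
Our algorithm maintains a growing independent set $I$. A vertex is \emph{covered} if it lies in $I$ or has a neighbor in $I$. The \emph{residual graph} $G'$ is induced by the uncovered vertices. \textsc{Greedy} on a set $S$ scans $S$ by increasing ID and selects each vertex that has no previously selected neighbor. For small degrees we use the following result.

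\begin{theorem}[Ghaffari \cite{g16}, see also \cite{ghmn26}]\label{thm:ghaffari}
On graphs with at most $n$ vertices and maximum degree at most $D$, an MIS can be computed in the \LOCAL{} model in $\Order(\log D)+2^{\Order(\sqrt{\log\log n})}$ rounds with probability at least $1-n^{-2}$, using $\polylog n$ random bits per vertex.
\end{theorem}

We fix
\[
 M:=\frac{n}{\log^2n}\qquad\text{and}\qquad \Lambda:=2^{c\sqrt{\log n}} .
\]
The constant $c>0$ is so small that the number $r$ of rounds in Theorem~\ref{thm:ghaffari} for $D=\Lambda$ satisfies $\Lambda^{r+1}\le n^{1/8}$. We often use that every fixed positive power of $\Lambda$ exceeds every fixed power of $\log n$.

\mypara{Concentration Bounds}
If $X$ is a sum of independent $0/1$ variables and $\Exp[X]\le\lambda$, then $\Pr[X\ge2\lambda]\le e^{-\lambda/3}$ (Chernoff). If $Y$ is a function of at most $n$ independent variables, and changing one variable changes $Y$ by at most $a$, then $\Pr[Y\ge\Exp[Y]+\lambda]\le\exp(-2\lambda^2/(na^2))$ (McDiarmid \cite{m89}).

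\mypara{Routing}
Lenzen \cite{l13} showed that, in a clique of $N$ nodes with $\Order(\log N)$-bit messages, any set of messages can be delivered deterministically in $\Order(1)$ rounds if each node is the source and the destination of $\Order(N)$ of them. Our loads are smaller, and a routine reduction to his result handles them with one-bit messages.

\begin{lemma}\label{lem:route}
If each vertex is the source and the destination of $\Order(M)$ words, then all words can be delivered in $\Order(1)$ rounds of the one-bit model.
\end{lemma}
\begin{proof}
Let $N\in[n,2n)$ and $b\in[\log n,2\log n)$ be powers of two. Each vertex simulates at most two nodes, so at a constant slowdown we may work with $N$ nodes.

Consider a commonly known directed multigraph on the nodes with all in- and out-degrees at most $N/b$. We can send $b$ bits along each of its arcs in two rounds, as follows. By K\H{o}nig's theorem, the arcs can be colored with $N/b$ colors so that arcs of equal color have distinct tails and distinct heads. Give each color its own group of $b$ nodes. The $i$th bit of an arc travels via the $i$th member of the group of its color. No link carries two bits in the same direction and round.

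Now arrange the nodes in $b$ rows of length $N/b$. First use the multigraph with $N/b^2$ parallel arcs between any two nodes of a column. As $M=\Order(N/b^2)$, in $\Order(1)$ rounds each word, together with its address, moves along its column to the row of its destination. Each node then holds $\Order(bM)=\Order(N/b)$ words. Next use the multigraph in which every row is complete. It lets all rows run Lenzen's scheme in parallel. \qed
\end{proof}

Along a tree of arity $\lceil\sqrt n\rceil$, Lemma~\ref{lem:route} lets all vertices learn $\Order(\log n)$ global sums or maxima in $\Order(1)$ rounds. It also lets us \emph{solve $S$ centrally} in $\Order(1)$ rounds, whenever $S$ is a set of uncovered vertices that induces at most $M$ edges. This means that the members of $S$ announce themselves, vertex $1$ collects the edges of $G[S]$ and runs \textsc{Greedy}, and the selected vertices join $I$. Three further one-bit rounds tell everyone which vertices are selected and which are covered.

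\mypara{Simulating \LOCAL{} Algorithms}
The next lemma is opportunistic routing \cite{cz22,cefh25}, with the loads kept below $M$.

\begin{lemma}\label{lem:local}
Let $F$ be an induced subgraph of $G$ whose vertex set is commonly known. Suppose that $\Delta(F)\le D$, $D\ge\Lambda$, $r\ge1$ and $D^{r+1}\le n^{1/8}$. Then an $r$-round \LOCAL{} algorithm on $F$ with $\polylog n$ random bits per vertex can be simulated w.h.p.\ in $\Order(1)$ rounds of the one-bit model.
\end{lemma}
\begin{proof}
The \emph{record} of a vertex consists of its ID, its neighbors in $F$ and its random bits. It has $\Order(D)$ words. It suffices that each vertex obtains the records of all vertices within distance $r$, of which there are at most $D^{r+1}$.

Let $p=D^{-2}$, so that $pn\ge n^{7/8}$. Designate $\lceil\sqrt n\rceil$ vertices as \emph{helpers}. Each vertex of $F$ sends its record to each helper independently with probability $p$. Let $S_w$ be the set of vertices that send to helper $w$. Call an ordered pair $(u,v)$ \emph{close for $w$} if $u$ and $v$ are at distance at most $r$ in $F[S_w]$. If at most $6pn$ pairs are close for $w$, then $w$ sends the record of $u$ to $v$ for each of them. Otherwise $w$ sends nothing.

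W.h.p., $|S_w|\le2pn$ for all $w$. Helpers thus receive and send $\Order(pnD)=\Order(n/D)$ words. In addition, each vertex sends $\Order(D\sqrt n)$ words and receives $\Order(D^{r+2}\sqrt n)=\Order(n^{3/4})$ words. So Lemma~\ref{lem:route} applies.

Fix a path $P$ of $F$ from $u$ to $v$ with at most $r$ edges, and fix a helper $w$. We have $V(P)\subseteq S_w$ with probability at least $p^{r+1}\ge n^{-1/4}$. Condition on this event. The expected number of oriented paths in $F[S_w]$ that avoid $P$ is at most $\sum_{\ell\ge0}nD^\ell p^{\ell+1}\le2pn$. At most $(r+1)D^{2(r+1)}\le pn$ pairs are joined by a path of length at most $r$ that meets $P$. By Markov's inequality, $w$ has at most $6pn$ close pairs with conditional probability at least $1/2$.

Hence each helper independently delivers the record of $u$ to $v$ with probability at least $n^{-1/4}/2$. All helpers fail with probability at most $\exp(-n^{1/4}/2)$, and we take a union bound over $(u,v)$. \qed
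\end{proof}

\section{Residual Sparsity and Layerings}\label{sec:layer}

We start with the residual sparsity property in the form we need (compare \cite[Lemma~4.5]{cefh25}).

\begin{lemma}\label{lem:greedy}
Let $U$ be a set of uncovered vertices. Sample each $u\in U$ independently with probability $p_u$, and add to $I$ the output of \textsc{Greedy} on the sample. W.h.p., for every $v\in U$ that remains uncovered, the values $p_u$ of its still uncovered neighbors $u\in U$ sum to at most $5\ln n$.
\end{lemma}
\begin{proof}
Scan $U$ by increasing ID, and toss the coin of a vertex only if it is uncovered at its turn. This produces the same output. Fix $v$ and start with $Z=1$. Whenever the coin of a neighbor $u$ of $v$ is tossed, multiply $Z$ by $0$ if $u$ is sampled and by $e^{p_u}$ otherwise. Since $(1-p_u)e^{p_u}\le1$, the final value satisfies $\Exp[Z]\le1$.

If $v$ remains uncovered, then no factor is $0$, and each neighbor that remains uncovered has contributed its factor. A violation at $v$ therefore implies $Z>n^5$. Markov's inequality and a union bound complete the proof. \qed
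\end{proof}

Let $V_0\subseteq V$, and suppose that $D_0:=\Delta(G[V_0])$ satisfies $\Lambda<D_0\le n^{1/40}$. Define the \emph{scales} $D_{j+1}:=D_j^{23/24}$, and let $k$ be the least index with $D_k\le\Lambda$. Then $k=\Order(\log\log n)$.

\begin{definition}
For $s\ge1$, an \emph{$s$-layering} of $V_0$ is a chain $V_0\supseteq V_1\supseteq\dots\supseteq V_k$, with \emph{layers} $L_j:=V_j\setminus V_{j+1}$, such that
\[
 \Delta(G[V_j])\le D_j\quad(0\le j\le k)\qquad\text{and}\qquad
 \alpha(L_j)\le s\,n\,D_j^{-1/24}\quad(0\le j<k).
\]
\end{definition}

Algorithm~1 produces one layer. Its analysis rests on the fact that, when $\sigma$ is small, an induced subgraph with few triangles has few edges.

\begin{figure}[ht]
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Input:} an induced subgraph $F$ of $G$ and a bound $D\ge\Delta(F)$
\begin{enumerate}
\item Each vertex of $F$ becomes a \emph{center} independently with probability $q=D^{-3/4}$.
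\item Let $t=\lceil D^{3/8}\rceil$. Each center $z$ chooses sets $A_1,\dots,A_t$, where $A_i$ is a maximum independent subset of $\Gamma_F(z)\setminus(A_1\cup\dots\cup A_{i-1})$. It sets $X_z\gets\Gamma_F(z)\setminus(A_1\cup\dots\cup A_t)$.
\item Let $X\gets\bigcup_zX_z$, and let $Y$ be the set of vertices of degree more than $D^{23/24}$ in $F-X$.
\item \textbf{return} $L=X\cup Y$
\end{enumerate}}}
\begin{center}\textbf{Algorithm 1.} Computing one layer.\end{center}
\end{figure}

\begin{lemma}\label{lem:triangles}
Let $H$ be an induced subgraph of $G$ with $\Delta(H)\le D$ and with $T$ triangles. For every $p\in[1/D,1]$,
\[
 |E(H)|\le\frac{\sigma n}{2p}+3Tp^2D .
\]
\end{lemma}
\begin{proof}
Designate one vertex in each triangle. Let $S$ contain each vertex of $H$ independently with probability $p$, and delete the designated vertex of every triangle inside $S$. What remains is an induced triangle-free subgraph of $G$, so it has at most $\sigma|S|/2$ edges.

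A given triangle lies in $S$ with probability $p^3$. Conditioned on this, its designated vertex has expected degree at most $2+pD\le3pD$ in $H[S]$. Taking expectations gives $p^2|E(H)|\le\sigma pn/2+3Tp^4D$. \qed
\end{proof}

\begin{lemma}\label{lem:peel}
Let $\Lambda\le D\le n^{1/40}$. The output $L$ of Algorithm~1 satisfies $\Delta(F-L)\le D^{23/24}$, and w.h.p.
\[
 \alpha(L)\le 28\,\sigma\ln n\cdot nD^{-1/24}.
\]
\end{lemma}
\begin{proof}
The degree bound holds by the choice of $Y$. Call an edge of $F$ \emph{seen} if some center is adjacent to both of its endpoints. W.h.p.\ the following two statements hold.
\begin{itemize}
\item[(i)] There are at most $2qn$ centers.
\item[(ii)] Each edge that lies in more than $6\ln(n)/q$ triangles of $F$ is seen.
\end{itemize}
Statement (i) is a Chernoff bound. For (ii), such an edge is unseen with probability at most $(1-q)^{6\ln(n)/q}\le n^{-6}$. We assume both statements from now on.

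Consider a center $z$ and its sets $A_1,\dots,A_t$. All of $X_z$ was available whenever a set $A_i$ was chosen, so $|A_i|\ge\alpha(X_z)$ for each $i$. Thus $\alpha(X_z)\le D/t\le D^{5/8}$, and (i) gives
\begin{equation}\label{eq:X}
 \alpha(X)\le2qn\cdot D^{5/8}=2nD^{-1/8}.
\end{equation}
For $i\ne i'$, the graph $G[A_i\cup A_{i'}]$ is bipartite, so it has at most $\sigma(|A_i|+|A_{i'}|)/2$ edges. Summing over all pairs shows that $\Gamma_F(z)\setminus X_z$ induces at most $\sigma(t-1)D/2\le\sigma D^{11/8}/2$ edges.

Let $H=F-X$. Every seen edge of $H$ lies inside $\Gamma_F(z)\setminus X_z$ for some center $z$. By (i), $H$ has at most $\sigma nD^{5/8}$ seen edges, and each of them lies in at most $D$ triangles. There are at most $nD/2$ unseen edges, and (ii) bounds the number of triangles on each. The number $T$ of triangles of $H$ therefore satisfies
\[
 T\le\sigma nD^{13/8}+3nD^{7/4}\ln n\le4\sigma nD^{7/4}\ln n .
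\]
Lemma~\ref{lem:triangles} with $p=D^{-11/12}$ yields
\[
 |E(H)|\le\tfrac12\sigma nD^{11/12}+12\sigma nD^{11/12}\ln n\le13\sigma nD^{11/12}\ln n .
\]
Hence $|Y|\le2|E(H)|/D^{23/24}\le26\sigma\ln n\cdot nD^{-1/24}$. The claim follows from $\alpha(L)\le\alpha(X)+|Y|$ and Inequality~\ref{eq:X}. \qed
\end{proof}

Algorithm~1 can compute a layer only after the previous ones are known. In terms of $\rho$ and $\bar d$, all layers can be defined at once.

\begin{lemma}\label{lem:rho}
Two deterministic \LOCAL{} rounds on $G[V_0]$ suffice to compute an $s$-layering of $V_0$ with $s=\min\{3\rho,\bar d\}$.
\end{lemma}
\begin{proof}
Let $F=G[V_0]$. For $1\le j\le k$, put
\[
 P_j=\{v\in V_0:\alpha(\Gamma_F(v))\le\sqrt{D_j}\},\qquad
 Z_j=\{v\in P_j:|\Gamma_F(v)\cap P_j|\le D_j\},
\]
and let $V_j=Z_1\cap\dots\cap Z_j$. The vertices compute these sets by exchanging first their neighbor lists and then the values $\alpha(\Gamma_F(v))$. Clearly $\Delta(G[V_j])\le D_j$. Since $L_{j-1}\subseteq V_0\setminus Z_j$ and $\sqrt{D_j}\ge D_{j-1}^{1/24}$, it remains to prove that $\alpha(V_0\setminus Z_j)\le sn/\sqrt{D_j}$.

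Every vertex of $V_0\setminus Z_j$ has degree more than $\sqrt{D_j}$, so $|V_0\setminus Z_j|\le\bar dn/\sqrt{D_j}$.

For the bound in terms of $\rho$, fix an ordering as in its definition, and let $J\subseteq V_0\setminus P_j$ be independent. Each $v\in J$ has more than $\sqrt{D_j}$ pairwise non-adjacent neighbors, at most $\rho$ of which come after $v$. So $v$ has more than $\sqrt{D_j}-\rho$ earlier neighbors. On the other hand, each vertex has at most $\rho$ later neighbors in $J$. Thus $|J|(\sqrt{D_j}-\rho)\le\rho n$. As $|J|\le n$, this gives $|J|\le2\rho n/\sqrt{D_j}$.

Finally, let $J\subseteq P_j\setminus Z_j$ be independent. Each of its vertices has more than $D_j$ neighbors in $P_j$, and each vertex of $P_j$ has at most $\sqrt{D_j}$ neighbors in $J$. So $|J|\le n/\sqrt{D_j}$. Together, $\alpha(V_0\setminus Z_j)\le3\rho n/\sqrt{D_j}$. \qed
\end{proof}

\section{The MIS Algorithm}\label{sec:alg}

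\subsection{Algorithm}

Algorithm~2 has four stages. The first and the last use the degree reduction of \cite{k18,ggkmr18}, with a smaller sample. We call the following step \textsc{Sparsify}: compute $D=\Delta(G')$, sample each uncovered vertex independently with probability $D^{-2/3}$, and solve the sample centrally.

Stage~2 computes a layering. Stage~3 divides the layers into $200$ classes, so that the scales within a class are far apart. The classes are processed in sequence, and all layers of a class are processed together. We write $W_{\le i}$, $W_{\ge i}$ and $W_{>i}$ for the corresponding unions of the sets $W_1,\dots,W_m$, and likewise for the sets $U_i$.

\begin{figure}[ht]
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Input:} an $n$-vertex graph $G$. Set $I\gets\emptyset$ and $\eta=1/500$.
\begin{enumerate}
\item \textbf{Reduce the degree.} Run \textsc{Sparsify} while $\Delta(G')>n^{1/40}$. If now $\Delta(G')\le\Lambda$, go to Stage~4.

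\medskip
\item \textbf{Compute a layering} of $V_0=V(G')$.

For Theorem~\ref{thm:main}: for $j=0,\dots,k-1$, let $L_j$ be the output of Algorithm~1 on $(G[V_j],D_j)$, and let $V_{j+1}=V_j\setminus L_j$. These calls are simulated in batches (Lemma~\ref{lem:batch}).

For Theorem~\ref{thm:rho}: use Lemma~\ref{lem:rho}.

Each vertex of $V_0$ tells its neighbors in $V_0$ the largest $j$ for which it lies in $V_j$.

\medskip
\item \textbf{Cover the layers.} \textbf{for} $a=0,1,\dots,199$ \textbf{do}

Let $j_1<\dots<j_m$ be the indices $j<k$ with $j\equiv a \pmod{200}$. Let $d_i=D_{j_i}$, and let $W_i$ be the set of vertices of $L_{j_i}$ that are uncovered at this moment. A vertex of $W_i$ is \emph{wide} if it has at least $d_i^{\eta}$ neighbors in $W_{>i}$. Below, $U_i$ always denotes the currently uncovered part of $W_i$.
\begin{enumerate}
\item For all $i$, each vertex of $W_i$ marks itself independently with probability $d_i^{-4}$. A marked vertex of $W_i$ joins $I$ if it has no marked neighbor in $W_{\le i}$.
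\item Solve the set of uncovered wide vertices centrally.
\item \textbf{for} $\theta=1,\,1-\eta,\,1-2\eta,\dots,5\eta$ \textbf{do}: for all $i$, sample each vertex of $U_i$ independently with probability $p_i=d_i^{2\eta-\theta}$, and solve the union of the samples centrally.
\item Find the largest $i\in\{0,\dots,m\}$ such that $U_{\le i}$ induces at most $M$ edges, and solve $U_{\le i}$ centrally.
\end{enumerate}

\medskip
\item \textbf{Finish.} Run \textsc{Sparsify} while $\Delta(G')>\Lambda$. Then simulate the algorithm of Theorem~\ref{thm:ghaffari} on $G'$ and add its output to $I$.
\end{enumerate}}}
\begin{center}\textbf{Algorithm 2.} MIS in the one-bit \CC{} model.\end{center}
\end{figure}

\subsection{Analysis}

We first bound the cost of Stages~1, 2 and~4.

\begin{lemma}\label{lem:sparsify}
If $D=\Delta(G')>\Lambda$, then w.h.p.\ \textsc{Sparsify} takes $\Order(1)$ rounds and leaves a residual graph of maximum degree at most $D^{3/4}$.
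\end{lemma}
\begin{proof}
By the Chernoff bound, w.h.p.\ at most $2nD^{-2/3}$ vertices are sampled, and each of them has at most $2D^{1/3}$ sampled neighbors. The sample then induces at most $2nD^{-1/3}\le M$ edges. By Lemma~\ref{lem:greedy}, the new maximum degree is at most $5D^{2/3}\ln n\le D^{3/4}$. \qed
\end{proof}

\begin{lemma}\label{lem:batch}
The $k$ calls to Algorithm~1 in Stage~2 can be carried out with $\Order(\log^*n)$ applications of Lemma~\ref{lem:local}. If $\Delta\le n^{1/\log\log n}$, then $\Order(1)$ applications suffice.
\end{lemma}
\begin{proof}
One call takes four \LOCAL{} rounds. In these rounds the vertices communicate, in this order, their membership in $V_j$, their neighbor lists, the sets $X_z$, and their membership in $X$.

Suppose that $V_j$ is commonly known and $j<k$. Let $x_j=\log n/\log D_j\ge40$ and $b=\lfloor x_j/40\rfloor$. Then $D_j^{4b+1}\le D_j^{5b}\le n^{1/8}$. One application of Lemma~\ref{lem:local} to $G[V_j]$ therefore performs the next $b$ calls, or all remaining calls if there are fewer. The members of the resulting set announce themselves in one more round. Unless we have finished,
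\[
 x_{j+b}=x_j\,(24/23)^{b}\ge\max\bigl\{\tfrac{24}{23}x_j,\ 2^{x_j/1000}\bigr\}.
\]
By the first term, $x$ exceeds any given constant after $\Order(1)$ batches. From then on, by the second term, two batches raise $x$ to at least $2^x$. As $x_j\le\log n$ for $j<k$, there are $\Order(\log^*n)$ batches.

If $\Delta\le n^{1/\log\log n}$, then $b=\Omega(\log\log n)$ in every batch, while $k=\Order(\log\log n)$. \qed
\end{proof}

We turn to Stage~3. Assume that Stage~2 has produced an $s$-layering, and fix one iteration $a$ together with everything that happened before it. We have $m\le\log n$ and $\Lambda<d_i\le n^{1/40}$. Moreover, since $(23/24)^{200}\le\eta/7$ and $W_{\ge i}\subseteq V_{j_i}$,
\begin{equation}\label{eq:class}
 d_{i+1}\le d_i^{\eta/7}\qquad\text{and}\qquad\Delta(G[W_{\ge i}])\le d_i .
\end{equation}
Step~(a) keeps $I$ independent: if $u\in W_h$ and $v\in W_i$ are adjacent and marked, and $h\le i$, then $v$ does not join. The next lemma shows that Step~(b) is feasible.

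\begin{lemma}\label{lem:wide}
Each wide vertex of $W_i$ is uncovered after Step~(a) with probability at most $3d_i^{-2}$. W.h.p., the wide vertices that are uncovered after Step~(a) induce at most $M$ edges.
\end{lemma}
\begin{proof}
Let $u\in W_i$ be wide, so that $i<m$. Let $R$ be its set of neighbors in $W_{>i}$. Then $d_i^\eta\le|R|\le d_i$.

For $h\le i$, each $v\in R$ lies in $W_{\ge h}$, so it has at most $d_h$ neighbors in $W_h$ by (\ref{eq:class}). The probability that some vertex of $R$ has a marked neighbor in $W_{\le i}$ is therefore at most
\begin{equation}\label{eq:heavy}
 |R|\sum_{h\le i}d_h\cdot d_h^{-4}\le2d_i^{-2}.
\end{equation}

Put $g=d_{i+1}$. The graph $G[W_{>i}]$ has maximum degree at most $g$, so its balls of radius two have at most $2g^2$ vertices. We can thus greedily choose $R'\subseteq R$ with $|R'|\ge|R|/(2g^2)$ whose members have pairwise disjoint inclusive neighborhoods in this graph. For $v\in R'\cap W_\ell$, let $\mathcal E_v$ be the event that $v$ is marked and has no marked neighbor in $W_{i+1}\cup\dots\cup W_\ell$. These events are independent, and
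\[
 \Pr[\mathcal E_v]\ge d_\ell^{-4}\Bigl(1-\sum_{h=i+1}^{\ell}d_h^{-3}\Bigr)\ge\frac1{2g^4}.
\]
By (\ref{eq:class}), the probability that none of them occurs is at most
\begin{equation}\label{eq:light}
 \exp\bigl(-d_i^\eta/(4g^6)\bigr)\le\exp\bigl(-d_i^{\eta/7}/4\bigr)\le d_i^{-2}.
\end{equation}
Outside the two events bounded in (\ref{eq:heavy}) and (\ref{eq:light}), some $v\in R'$ joins $I$ and covers $u$. This proves the first claim.

For the second claim, give each wide vertex of $W_i$ the weight $d_i$. Let $\Phi$ be the total weight of the wide vertices that remain uncovered. Charging every edge to an endpoint of smallest index shows that these vertices induce at most $\Phi$ edges. By the first claim, $\Exp[\Phi]\le3n/\Lambda\le M/2$.

Changing one mark affects only vertices within distance two in $G[V_0]$, so it changes $\Phi$ by at most $2D_0^3\le2n^{3/40}$. McDiarmid's inequality gives $\Pr[\Phi>M]\le\exp(-M^2/(8n^{1+6/40}))\le n^{-2}$. \qed
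\end{proof}

After Step~(b), all wide vertices are covered. From then on,
\begin{equation}\label{eq:narrow}
 \text{each vertex of $U_i$ has fewer than $d_i^\eta$ neighbors in $U_{>i}$.}
\end{equation}

\begin{lemma}\label{lem:joint}
W.h.p., every set solved in Step~(c) induces at most $M$ edges, and after Step~(c) we have $\Delta(G[U_i])\le d_i^{4\eta}$ for all $i$.
\end{lemma}
\begin{proof}
We show by induction that the pass with parameter $\theta$ starts with $\Delta(G[U_i])\le d_i^\theta$ for all $i$. For $\theta=1$ this follows from (\ref{eq:class}).

Consider one pass. By the Chernoff bound, w.h.p.\ for all $i$ at most $2p_in$ vertices of $U_i$ are sampled, and each has at most $2p_id_i^\theta=2d_i^{2\eta}$ sampled neighbors in $U_i$. By (\ref{eq:narrow}), each has at most $3d_i^{2\eta}$ sampled neighbors in $U_{\ge i}$. Since $\theta\ge5\eta$, the number of edges in the union of the samples is at most
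\[
 \sum_{i=1}^m6n\,d_i^{4\eta-\theta}\le6nm\Lambda^{-\eta}\le M .
\]
Now apply Lemma~\ref{lem:greedy} to $U_{\le m}$. W.h.p., for all $i$, the pass ends with
\[
 \Delta(G[U_i])\le\frac{5\ln n}{p_i}=5d_i^{\theta-2\eta}\ln n\le d_i^{\theta-\eta}.
\]
There are $\Order(1)$ passes, and the last one has $\theta=5\eta$. \qed
\end{proof}

\begin{corollary}\label{cor:degree}
Given an $s$-layering, w.h.p.\ Stage~3 takes $\Order(1)$ rounds and ends with $\Delta(G')\le\max\{\Lambda,s^{48}\}$.
\end{corollary}
\begin{proof}
Step~(a) needs only one-bit messages. Steps~(b) and~(c) take $\Order(1)$ rounds by Lemmas~\ref{lem:wide} and~\ref{lem:joint}. The index in Step~(d) is found from $m$ global sums. So the stage takes $\Order(1)$ rounds.

Within one iteration, call $i$ \emph{good} if $d_i\ge s^{48}$. The good indices form an initial segment of $\{1,\dots,m\}$. For good $i$, the layering guarantees $\alpha(U_i)\le nd_i^{-1/48}\le nd_i^{-10\eta}$. By Lemma~\ref{lem:joint}, after Step~(c) the graph $G[U_i]$ can be properly colored with at most $d_i^{4\eta}+1$ colors. Hence
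\[
 |U_i|\le(d_i^{4\eta}+1)\,\alpha(U_i)\le2nd_i^{-6\eta}.
\]
By Lemma~\ref{lem:joint} and (\ref{eq:narrow}), each vertex of $U_i$ has at most $2d_i^{4\eta}$ neighbors in $U_{\ge i}$. The union of the good sets $U_i$ thus induces at most $4nm\Lambda^{-2\eta}\le M$ edges, so Step~(d) covers all of it.

After the $200$ iterations, every layer $L_j$ with $D_j\ge s^{48}$ is covered. Let $j^*$ be the least index with $j^*=k$ or $D_{j^*}<s^{48}$. All uncovered vertices lie in $V_{j^*}$, and so $\Delta(G')\le D_{j^*}\le\max\{\Lambda,s^{48}\}$. \qed
\end{proof}

\noindent\textbf{Theorems~\ref{thm:main} and~\ref{thm:rho} (restated).}
{\em In the one-bit \CC{} model, with high probability, the first version of Algorithm~2 outputs an MIS within $\Order(\log^*\Delta+\tau(\sigma))$ rounds, and within $\Order(\tau(\sigma))$ rounds if $\Delta\le n^{1/\log\log n}$. The second version does so within $\Order(\tau(\min\{\rho,\bar d\}))$ rounds.}

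\begin{proof}
The probabilistic statements above are invoked $\Order(\log n)$ times, so with probability at least $1-1/n$ all their conclusions hold. Assume that they do. Every step adds an independent set of uncovered vertices to $I$, and the last step adds an MIS of the residual graph. The output is therefore an MIS of $G$.

By Lemma~\ref{lem:sparsify} and $(3/4)^{13}<1/40$, Stage~1 calls \textsc{Sparsify} at most $13$ times. If Stage~4 starts with maximum degree at most $D$, then it calls \textsc{Sparsify} $\Order(\tau(D))$ times. Its final simulation takes $\Order(1)$ rounds, by Lemma~\ref{lem:local} and the choice of $\Lambda$. In particular, the total is $\Order(1)$ if Stages~2 and~3 are skipped.

Otherwise $\Delta>\Lambda$, and hence $\log^*n=\Order(\log^*\Delta)$. If Stage~2 produces an $s$-layering, then by Corollary~\ref{cor:degree} Stages~3 and~4 together take $\Order(\tau(\max\{\Lambda,s^{48}\}))=\Order(\tau(s))$ rounds.

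In the first version, Lemma~\ref{lem:peel} gives $s=28\sigma\ln n$, so $\tau(s)=\Order(\tau(\sigma))$. The cost of Stage~2 is bounded by Lemma~\ref{lem:batch}. In the second version, Lemma~\ref{lem:rho} gives $s=\min\{3\rho,\bar d\}$. Since $D_0^3\le n^{1/8}$, Stage~2 then takes $\Order(1)$ rounds by Lemma~\ref{lem:local}. In both versions, the exchange of indices at the end of Stage~2 has load at most $D_0$ words per vertex, and Lemma~\ref{lem:route} applies. \qed
\end{proof}

We close by showing that $\sigma$ can be far smaller than all the other parameters.

\begin{proposition}\label{prop:example}
For infinitely many $n$ there is an $n$-vertex graph with $\sigma\le19$, with $\rho,\bar d=\Omega(n^{1/3})$, and with independence number at least $n/2$.
\end{proposition}
\begin{proof}
Let $n=2h^3$. Take an independent set $A$ of size $h^3$ and a disjoint union $B$ of $h$ cliques of size $h^2$. Add each edge between $A$ and $B$ independently with probability $h^{-2}$. With probability $1-o(1)$, each vertex of $A$ has neighbors in at least $h/2$ cliques, and each vertex of $B$ has at least $h/2$ neighbors in $A$. Then every neighborhood contains an independent set of size at least $h/2$, so $\rho,\bar d\ge h/2$.

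Call a pair of $\ell$-element subsets of $A$ and $B$ \emph{dense} if $1\le\ell\le2h$ and at least $10\ell$ edges join them. A dense pair exists with probability at most
\[
 \sum_{\ell=1}^{2h}h^{6\ell}\Bigl(\frac{e\ell}{10h^2}\Bigr)^{10\ell}\le\sum_{\ell\ge1}h^{-4\ell}=o(1).
\]
Suppose that there is none, and let $F$ be an induced triangle-free subgraph. It has at most two vertices in each clique. So it has at most $2h$ vertices in $B$, and its edges inside $B$ form a matching. Its edges between $A$ and $B$ contain no subgraph of minimum degree at least $10$, since trimming the larger side of such a subgraph to the size of the smaller side would give a dense pair. These edges thus form a $9$-degenerate graph, and $F$ has average degree at most $19$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that $\Order(\log^*\Delta)$ rounds with one-bit messages reduce MIS on an arbitrary graph to MIS on a graph of maximum degree $\max\{2^{\Order(\sqrt{\log n})},\sigma^{\Order(1)}\}$. An instance that needs substantially more rounds must therefore contain a dense induced triangle-free subgraph.

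The main open question is whether $o(\log\log n)$ rounds suffice on all graphs, and triangle-free graphs are the natural test case. Three smaller questions concern our algorithm. Can the term $\log^*\Delta$ be removed for all degrees? Can a comparable layering be found with polynomial-time local computation? Does Theorem~\ref{thm:main} remain true if $\sigma$ ranges only over induced subgraphs of girth at least five?

\end{document}
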